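\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dks}{\mathrm{d}_{\mathrm{KS}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{The Price of Corruption-Robust Inference in Bandits:\\ Sharp Regret and a Central Limit Theorem without Stability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

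\begin{abstract}
A bandit experiment is often expected to have small regret, to support classical confidence intervals, and to survive corrupted feedback. \citet{halder} achieve all three against a known corruption budget $T^\beta$, $\beta<1/2$, with regret of order $T^{1/2+\beta}$, and leave the minimal price open. This paper determines it. First, we convert any bandit algorithm into one whose ordinary Wald statistics are within $O(\eps+C/\sqrt T)$ of normal under every attack of unknown budget $C$. With a standard base algorithm the regret is $O(\eps^{-2}(\log T+C^2))$. Second, for polynomial budgets we show that both regret terms are optimal among consistent algorithms, including their dependence on $\eps$ and on the gaps. Third, we show that the usual route through Lai--Wei stability cannot reach these rates: it costs regret of order $C^2$ even when no attack occurs. Finally, we find the exact constant for arbitrary estimators. For every $\beta<1$, a robust effective sample size $M\log T$ on a suboptimal Bernoulli arm costs $\max\{1/D,\,M+\beta/D\}\log T$ pulls to first order, where $D$ is the arm's Lai--Robbins divergence.
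\end{abstract}

\section{Introduction}

Bandit algorithms run experiments in online services and in health care, and their logs are later used to estimate treatment effects. An analyst would like to treat such a log as an ordinary sample and report a sample mean with a Wald interval. Adaptive sampling can invalidate that interval \citep{zhang,hadad}, and so can a small number of faulty or manipulated records. The two effects compound, because a corrupted record also changes which data are collected next.

\citet{halder} gave an algorithm that withstands both. They add a log-barrier penalty to mirror descent, which makes the pull counts stable in the sense of \citet{laiwei}, and they obtain asymptotic normality under a corruption budget of order $T^\beta$ for $\beta<1/2$. The penalty is tuned to $\beta$ and costs regret of order $T^{1/2+\beta}$, whether or not an attack takes place. This is nearly linear when $\beta$ is near $1/2$. They ask how little regularization can deliver adaptivity, stability and robustness together. We measure regularization by the regret it costs, and study the question without restricting to mirror descent.

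The answer is that robust inference is compatible with logarithmic regret, but is not free. An algorithm with small regret must sample every arm early. Early samples are cheap to corrupt, because they are confined to few rounds. Samples scattered at random over the whole horizon are expensive to corrupt. The analyst must therefore either outnumber the early samples or discard them, and we determine the cost of each option.

\subsection{Related work}

On clean data, stability and the resulting central limit theorems are known for UCB \citep{kalvit,han}. Stability fails for MOSS-type algorithms \citep{praharaj} and is incompatible with minimax regret \citep{chenlu}. \citet{wangchenlu} characterize the bias of post-bandit sample means. The trade-off between regret and estimation error is studied by \citet{simchi} and \citet{wangzhang}. These works do not treat corrupted feedback.

The corruption model is due to \citet{lykouris}, and the regret bounds were improved by \citet{gupta} and \citet{zimmert}. Recently \citet{jinzhou} attained the Lai--Robbins constant for Gaussian arms with an additive $O(C)$ corruption term. This literature concerns regret alone. To our knowledge, the only earlier central limit theorem for a regret-minimizing algorithm in this model is that of \citet{halder}, and no lower bound on its price was known.

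Several of our tools have earlier sources. Choosing a sample size from a pilot goes back to \citet{stein}, and randomizing against an opponent who predicts assignments goes back to \citet{blackwell}. Resampling the pulls of a robust base algorithm also appears in \citet{jinzhou}. Our second algorithm sets each block's sampling rates from the preceding block, as in \citet{gupta}, and switches to a fallback after a failed test, as in \citet{bubeck}. Our main lower bound differentiates an expectation in the parameter and produces Stein's operator, in the spirit of \citet{woodroofe} and \citet{coad}. The new ingredient there is that planted observations add a drift to the resulting differential equation.

\subsection{Contributions}

Section~\ref{sec:setup} states the model. Section~\ref{sec:algo} identifies two obstacles and derives our first algorithm from them. Sections~\ref{sec:theory} and~\ref{sec:exact} contain the main results.

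\begin{itemize}
\item \textbf{A Berry--Esseen bound under unknown corruption.} Theorem~\ref{thm:upper} makes ordinary Wald intervals valid under every budget $C=o(\sqrt T)$. The regret on clean data exceeds $\log T$ by a factor that may grow arbitrarily slowly.
\item \textbf{Matching lower bounds.} Theorem~\ref{thm:lower} shows that this algorithm is order-optimal both on clean data and under attack. Lemma~\ref{lem:stable} shows that stable algorithms pay a polynomial price on clean data.
\item \textbf{The exact frontier for arbitrary estimators.} Theorem~\ref{thm:exact} is a Lai--Robbins theorem for robust inference. One algorithm lies on the frontier for all $\beta\in(0,1)$ at once.
\end{itemize}

\noindent The table compares the regret on a fixed instance when the guarantee must hold against every attack of budget $T^\beta$. The last two rows concern consistent algorithms.

\begin{center}\small
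\begin{tabular}{lll}
\toprule
Guarantee & Clean data & Under attack\\
\midrule
\citet{halder}, known $\beta<\frac12$ & $O(T^{1/2+\beta})$ & $O(T^{1/2+\beta})$\\
Stability and a Wald limit theorem & $\Omega(T^{2\beta})$ on some instance & \\
Wald error $\eps$, unknown $\beta<\frac12$ & $\Theta(\eps^{-2}\log T)$ & $\Theta(\eps^{-2}T^{2\beta})$\\
Effective size $M\log T$, $\beta<1$ & $\sim\sum_a\Delta_a\max\{\frac1{D_a},M+\frac\beta{D_a}\}\log T$ & $\le T^{\beta+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Notations}

Let $\Phi$ be the standard normal distribution function and put $\dks(X):=\sup_x|\Prob(X\le x)-\Phi(x)|$. We write $\kl(p,q)$ for the Kullback--Leibler divergence from $\Ber(p)$ to $\Ber(q)$. We set $\kl_+(p,q):=\kl(p,q)$ if $p>q$, and $\kl_+(p,q):=0$ otherwise. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ and may depend on the instance. We use $1/0=\infty$ and $1/\infty=0$.

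\section{Background and problem formulation}\label{sec:setup}

\subsection{The corrupted bandit problem and inferential objectives}

There are $K\ge2$ arms and a known horizon $T$. The clean loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are i.i.d., and coordinate $a$ has mean $\mu_a$ and variance $\sigma_a^2$. In round $t$ an adversary chooses $\ell_t^{\rm c}\in[0,1]^K$. It knows the instance, the algorithm, the past and $\ell_t$, and it may randomize. The learner then draws $A_t$ using its own history and fresh randomness, and observes $Y_t:=\ell^{\rm c}_{t,A_t}$. The attack has \emph{budget} $C$ if
\[
\sum_{t=1}^T\gamma_t\le C\quad\text{almost surely},\qquad \gamma_t:=\|\ell_t^{\rm c}-\ell_t\|_\infty .
\]
The data are \emph{clean} if there is no attack. Let $\F_t$ be generated by everything that occurs in the first $t$ rounds.

Let $n_{a,t}$ count the pulls of arm $a$ up to round $t$, and put $n_a:=n_{a,T}$. With $\mu^\star:=\min_a\mu_a$ and $\Delta_a:=\mu_a-\mu^\star$, the regret is $\Reg(T):=\sum_a\Delta_a\E n_a$. Let $\widehat\mu_a$ be the average of \emph{all} observed losses of arm $a$. The Wald statistics for $\mu_a$ and for $u^\top\mu$ are
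\[
Z_a:=\frac{\sqrt{n_a}\,(\widehat\mu_a-\mu_a)}{\sigma_a},\qquad
Z_u:=\frac{u^\top(\widehat\mu-\mu)}{\big(\sum_{a:u_a\ne0}u_a^2\sigma_a^2/n_a\big)^{1/2}} .
\]
We set them to zero if a count they involve is zero.

A \emph{Bernoulli instance} has independent Bernoulli coordinates with $\mu\in(0,1)^K$. An algorithm is \emph{$(\eps,C)$-accurate} if $\dks(Z_a)\le\eps$ for every arm, every Bernoulli instance with $\mu\in[1/4,3/4]^K$, and every attack of budget $C$. Following \citet{lairobbins}, an algorithm is \emph{consistent} if its clean regret is at most $T^{o(1)}$ on every Bernoulli instance with a unique optimal arm. In asymptotic statements, an algorithm is a sequence of algorithms indexed by $T$.

\subsection{A base algorithm with robust regret}

We use the following property of the anytime algorithm Tsallis-INF. Under any attack of budget $C$, its regret after $n$ rounds satisfies
\begin{equation}\label{eq:tsallis}
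\Reg(n)\lesssim\sqrt{Kn}+C,\qquad
\Reg(n)\lesssim\sum_{a:\Delta_a>0}\frac{\log(en)}{\Delta_a}+C,
\end{equation}
where the second bound assumes a unique optimal arm. This follows from Theorem~1 of \citet{zimmert}. Their pseudo-regret is measured in the corrupted losses and differs from $\Reg(n)$ by at most $2C$, so their self-bounding constraint holds with constant $2C$.

\section{An Audit-and-Dilute Algorithm}\label{sec:algo}

\subsection{The cost of stability under corruption}

An algorithm is \emph{stable} in a given environment if $n_a/n^\star_{a,T}\to1$ in probability for some deterministic $n^\star_{a,T}$ and all $a$. The condition on iterates used by \citet{halder} implies this, by the proof of their Lemma~1. A stable algorithm cannot let its sample sizes depend on whether it was attacked. It must therefore always pay for the worst attack.

\begin{lemma}[Stability is expensive]\label{lem:stable}
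Let $C_T\le T$ be integers tending to infinity. Suppose that, for every Bernoulli instance and every sequence of attacks with budgets $C_T$, an algorithm is stable and each $Z_a$ converges in law to $\Ncal(0,1)$. Then on some Bernoulli instance with a unique optimal arm its clean regret satisfies $\limsup_T\Reg(T)/C_T^2\ge1/(96K^3)$.
\end{lemma}

\subsection{The dilution law}

The next lemma shows how the sample size must respond to contamination. Fix an arm $a$, integers $1\le m\le C\le T$ and a string $x\in\{0,1\}^m$. The attack that \emph{plants} $x$ sets $\ell^{\rm c}_{t,a}=x_{n_{a,t-1}+1}$ in each round $t\le C$ with $n_{a,t-1}<m$, and changes nothing else. It has budget $C$. Let
\[
\eta(x):=\Prob(n_{a,C}<m)
\]
be the probability that the string is not read in full. This does not depend on $\mu_a$.

\begin{lemma}[Dilution law]\label{lem:dilution}
Consider any $(\eps,C)$-accurate algorithm and a Bernoulli instance with $\mu\in[1/3,2/3]^K$. Put $B:=\sum_ix_i-m\mu_a$ and $\eps':=\eps+\eta(x)+me^{-m/72}$. If $\eps'\le1/50$, then under the attack that plants $x$,
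\[
\Prob\left(n_a\ge10^{-5}\,\frac{m+B^2}{(\eps')^2}\right)\ge\frac12 .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}. The term $B^2$ is the cost of drowning a contamination that is present. The term $m$ is the cost of one that cannot be ruled out, and it is paid even if $x$ is a typical clean sample.

Lemma~\ref{lem:dilution} suggests sampling arm $a$ in proportion to $m+B^2$. The contamination $B$ is unknown, but it can be estimated by repeating the early allocation at unpredictable times and comparing the two totals. This is Algorithm~\ref{alg:dilute}.

\begin{algorithm}[ht]
\caption{Audit-and-Dilute}\label{alg:dilute}
\begin{algorithmic}
\State \textbf{Inputs}: horizon $T$; a base algorithm; an integer $\tau$ with $\max\{K,\sqrt T\}\le\tau\le T/4$.
\State \textbf{Pilot} (rounds $1,\dots,\tau$). Run the base algorithm. Let $m_a$ be the number of pulls of arm $a$, and $S_a$ the sum of its observed losses.
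\State \textbf{Audit} (rounds $\tau+1,\dots,2\tau$). Draw arms independently with probabilities $m_a/\tau$. Let $m_a'$ and $S_a'$ be the count and the observed sum of arm $a$ in this phase.
\State \textbf{Dilution} (rounds $2\tau+1,\dots,T$). Draw arms independently with probabilities
\[
q_a:=\frac{m_a}{2\tau}+\frac{v_a}{2V},\qquad v_a:=1+m_a+(S_a-S_a')^2,\qquad V:=\sum_bv_b .
\]
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}\label{sec:theory}

\subsection{A quantitative central limit theorem}

\begin{theorem}\label{thm:upper}
Put $\eps:=\sqrt{\tau/T}$ and $\Psi:=\eps+C/\sqrt T$. For every base algorithm, every instance and every attack of budget $C$, Algorithm~\ref{alg:dilute} satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item Let $u\ne0$ be supported on a fixed set $\mathcal S$ of arms. The vector $u$ may be a function of $(n_1,\dots,n_K)$. Then
\[
\dks(Z_u)\lesssim\Psi\sum_{a\in\mathcal S}\frac1{\sigma_a}.
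\]
\item Let $\Reg_0$ be the regret of the pilot phase. Then
\[
\Reg(T)\le\frac1{\eps^2}\Big(4\Reg_0+\sum_a\Delta_a+2C^2\max_a\Delta_a\Big).
\]
\end{enumerate}
\end{theorem}

Take Tsallis-INF as the base. By \eqref{eq:tsallis} and $C\le1+C^2$, part (ii) gives
\begin{equation}\label{eq:regret}
\Reg(T)\lesssim\min\left\{\frac{\sqrt{KT}}\eps,\ \frac1{\eps^2}\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a}\right\}+\frac{C^2}{\eps^2},
\end{equation}
where the second entry of the minimum requires a unique optimal arm.

The algorithm is not given $C$, and the analyst needs neither $C$ nor the sampling probabilities. Part (i) allows ties and vanishing gaps. For a single arm or a pairwise contrast it does not depend on $K$. Because $u$ may depend on the counts, it also covers least-squares estimates in linear bandits with finitely many actions.

On a fixed instance, if $\eps\to0$ and $C=o(\sqrt T)$, the sample variances $\widehat\sigma_a^2$ are consistent (Section~\ref{sec:pf1}). Hence, if $\sigma_a>0$ on $\mathcal S$, the usual interval
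\[
u^\top\widehat\mu\ \pm\ \Phi^{-1}(1-\alpha/2)\Big(\sum_{a\in\mathcal S}u_a^2\widehat\sigma_a^2/n_a\Big)^{1/2}
\]
has limiting coverage $1-\alpha$. The same holds if only $\E\sum_t\gamma_t\le C=o(\sqrt T)$, which is the form of budget used by \citet{halder}. Indeed, stop the attack before it spends more than $C'$, where $C\ll C'\ll\sqrt T$. By Markov's inequality this changes the data with probability at most $C/C'$.

\subsection{Matching lower bounds}

\begin{theorem}\label{thm:lower}
Fix $\beta\in(0,1)$ and let $C=\lfloor T^\beta\rfloor$. Suppose that a consistent algorithm is $(\eps_T,C)$-accurate, with $\eps_T\le1/100$. Let $\mu\in[1/3,2/3]^K$ be a Bernoulli instance with a unique optimal arm, and let $a$ be suboptimal. Then for all large $T$:
\begin{enumerate}[label=(\roman*)]
\item on clean data, $\displaystyle\E n_a\gtrsim\frac{\beta\log T}{\eps_T^2\Delta_a^2}$;
\item under some attack of budget $C$, $\displaystyle\E n_a\gtrsim\frac{C^2}{\eps_T^2}$.
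\end{enumerate}
\end{theorem}

Fix $\beta<1/2$ and a small accuracy $\eps\ge T^{-o(1)}$. The proof shows that consistent algorithms can reach no smaller accuracy. On each of these instances, Theorems~\ref{thm:upper} and~\ref{thm:lower} identify the optimal regret, up to constants depending only on $\beta$, as
\[
\frac1{\eps^2}\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a}\quad\text{on clean data},\qquad
\frac{T^{2\beta}\max_a\Delta_a}{\eps^2}\quad\text{under the worst attack}.
\]
In particular, the error can tend to zero with any clean regret $\omega(\log T)$, and with no clean regret $O(\log T)$. Since $n_a\le T$, part (ii) also shows that consistent algorithms cannot avoid the term $C/\sqrt T$ in $\Psi$.

\section{Inference with arbitrary estimators}\label{sec:exact}

We now let the analyst use any estimator. This removes the $\sqrt T$ limit on the budget and the quadratic regret under attack. A cost remains, and we compute it exactly.

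Fix a Bernoulli instance $\mu$ with a unique optimal arm $a^\star$ and a suboptimal arm $a$. Put $D_a:=\kl(\mu_a,\mu^\star)$. An estimator $\widetilde\mu_a$ with standard error $\widehat s_a$ is \emph{$\beta$-robust at $\mu$} if
\[
(\widetilde\mu_a-\mu_a^{(T)})/\widehat s_a\longrightarrow\Ncal(0,1)\quad\text{in law}
\]
for all Bernoulli instances $\mu^{(T)}\to\mu$ and all attacks with budgets $T^\beta$. Allowing the instance to move is the usual way to exclude superefficiency. The estimator has \emph{effective size} $M\log T$, where $M>0$, if $\widehat s_a^{\,2}M\log T\to\sigma_a^2$ in probability on clean data from $\mu$.

Algorithm~\ref{alg:probe} below takes a bounded measurable function $\rho:[0,1]^K\to[0,\infty)^K$, continuous on $(0,1)^K$, which specifies how much extra precision is wanted. It uses
\[
L:=\log T,\qquad J:=\lceil\sqrt L\rceil,\qquad\lambda:=L/J,\qquad\delta:=L^{-1/10}.
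\]
Its blocks of rounds are $I_1:=[1,e^\lambda]$ and $I_j:=(e^{(j-1)\lambda},e^{j\lambda}]$ for $2\le j\le J$. We take $T$ large enough that $|I_j|\ge e^{j\lambda}/2\ge KL^2$.

\begin{algorithm}[ht]
\caption{Probe-and-Verify}\label{alg:probe}
\begin{algorithmic}
\State \textbf{Inputs}: horizon $T$; function $\rho$. \textbf{Initialize}: $k_{1,a}:=L^{3/4}$ for all $a$.
\For{$j=1,\dots,J$}
\State Each round of $I_j$ is independently a \emph{probe}, which pulls arm $a$, with probability $k_{j,a}/|I_j|$.
\State In the other rounds: if $j=1$, run Tsallis-INF; if $j\ge2$, pull $\widehat a$ while no test has failed.
\State After the first failed test, give all later non-probe rounds to one new copy of Tsallis-INF.
\State Let $\widehat k_{j,a}$ count the probes of $a$ in $I_j$, and let $x_{j,a}$ be their observed mean ($1/2$ if none).
\State If $j=1$, choose the \emph{leader} $\widehat a\in\arg\min_ax_{1,a}$. If $j\ge2$, test whether
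\[
\widehat k_{j,\widehat a}\ge L\quad\text{and}\quad
\widehat k_{j,a}\,\kl_+(x_{j,a}-\delta,\,x_{j,\widehat a}+2\delta)\ge\lambda+2\ \text{ for all }a\ne\widehat a .
\]
\State Set $k_{j+1,a}:=\min\big\{L^2,\ L^{9/20}+\lambda/\kl(x_{j,a},\min_bx_{j,b})+\one\{j+1=J\}\rho_a(x_j)L\big\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Given $\beta$, the analyst keeps the $\nu_a$ probes of arm $a$ from the blocks $j\ge j_\beta:=\lceil\beta J\rceil+2$. Their average $\widetilde\mu_a$ is the \emph{late-probe mean}, and $\widehat s_a^{\,2}:=\widetilde\mu_a(1-\widetilde\mu_a)/\nu_a$.

\begin{theorem}\label{thm:exact}
Let $\mu$ and $a$ be as above.
\begin{enumerate}[label=(\roman*)]
\item Let $\beta\in(0,1)$. If a consistent algorithm admits an estimator that is $\beta$-robust at $\mu$ with effective size $M\log T$, then on clean data
\[
\liminf_{T\to\infty}\frac{\E n_a}{\log T}\ge\max\left\{\frac1{D_a},\ M+\frac\beta{D_a}\right\}.
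\]
\item On clean data, Algorithm~\ref{alg:probe} satisfies $\E n_a/\log T\to1/D_a+\rho_a(\mu)$. For every $\beta\in(0,1)$, its late-probe mean is $\beta$-robust at $\mu$ with effective size $M\log T$, where
\[
M=\frac{1-\beta}{D_a}+\rho_a(\mu).
\]
Under any attack of budget $C$, its regret is $O\big((1+C)e^{3\sqrt{\log T}}\big)$.
\end{enumerate}
\end{theorem}

Thus Algorithm~\ref{alg:probe} meets the bound in (i) with equality for all $\beta$ simultaneously. For a prescribed pair $(M,\beta)$, the choice $\rho_a(x)=\big(M-(1-\beta)/\kl(x_a,\min_bx_b)\big)_+$ gives effective size at least $M\log T$ at the minimal cost on every instance.

With $\rho=0$ the regret is Lai--Robbins optimal. At that regret, a possible attack of size $T^\beta$ makes exactly a fraction $\beta$ of the sample unusable, so standard errors must grow by $(1-\beta)^{-1/2}$. This happens although the adversary can afford to replace only a vanishing fraction of the loss vectors.

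\section{Proof of Theorem~\ref{thm:upper}}\label{sec:pf1}

Put $T':=T-2\tau\ge T/2$ and $N_a:=T'q_a$. The two halves of $q_a$ give
\begin{equation}\label{eq:N}
N_a\ge\frac{m_a}{4\eps^2},\qquad N_a\ge\frac{Tv_a}{4V}.
\end{equation}
Define the total error and the total corruption of arm $a$ in the first two phases:
\[
B_a:=S_a+S_a'-(m_a+m_a')\mu_a,\qquad C_a:=\sum_{t\le2\tau}\gamma_t\one\{A_t=a\}.
\]
Then $\sum_aC_a\le C$, and so $\sum_aC_a^2\le C^2$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:audit}
For every arm $a$,
\[
\E v_a\le1+\tfrac72\E m_a+2\E C_a^2,\qquad
\E\frac{1+|B_a|}{\sqrt{N_a}}\le11\Psi,\qquad
\E\frac{m_a+m_a'}{N_a}\le8\eps^2 .
\]
\end{lemma}

\subsection*{Part (i): Proof of the quantitative central limit theorem}

Let $\Gamma:=\sum_{a\in\mathcal S}1/\sigma_a\ge|\mathcal S|$. All sums over arms in this part run over $\mathcal S$. Let $\mathcal G$ be generated by $\F_{2\tau}$ and the arms drawn in the dilution phase. These arms depend only on $q$ and fresh randomness. Hence, given $\mathcal G$, the clean loss vectors of that phase are still i.i.d.\ with their original law.

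Let $k_a$ count the pulls of $a$ in the dilution phase, and let $\mathcal E:=\{k_a\ge N_a/2\text{ for all }a\in\mathcal S\}\in\mathcal G$. Given $\F_{2\tau}$, the count $k_a$ is binomial with mean $N_a$. By Chebyshev's inequality and Lemma~\ref{lem:audit},
\[
\Prob(\mathcal E^c)\le\sum_a\E\min\{1,4/N_a\}\le\sum_a\E\frac2{\sqrt{N_a}}\lesssim\Gamma\Psi .
\]
On $\mathcal E$ we have $Z_u=\sum_aw_aZ_a$, where $w$ is the $\mathcal G$-measurable unit vector proportional to $(u_a\sigma_a/\sqrt{n_a})_a$. Decompose $Z_u=W+b+h$, where
\[
W:=\sum_a\frac{w_a}{\sigma_a\sqrt{n_a}}\sum_{t>2\tau}\one\{A_t=a\}(\ell_{t,a}-\mu_a),\qquad
b:=\sum_a\frac{w_aB_a}{\sigma_a\sqrt{n_a}}.
\]
The remainder satisfies $|h|\le\sum_aU_a/(\sigma_a\sqrt{n_a})$ with $U_a:=\sum_{t>2\tau}\gamma_t\one\{A_t=a\}$. Off $\mathcal E$, set $W=b=0$.

\paragraph{The term $W+b$.}
Work on $\mathcal E$ and condition on $\mathcal G$. Then $b$ is constant and $W$ is a sum of independent centered variables. Its variance is $s^2=\sum_aw_a^2k_a/n_a\le1$. Since $\E|\ell_{t,a}-\mu_a|^3\le\sigma_a^2$, the third absolute moments sum to at most $\sum_a1/(\sigma_a\sqrt{n_a})$. If $s^2\ge1/2$, the Berry--Esseen theorem for independent summands gives
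\[
\sup_x|\Prob(W+b\le x\mid\mathcal G)-\Phi(x)|\lesssim\sum_a\frac1{\sigma_a\sqrt{n_a}}+|b|+(1-s^2).
\]
If $s^2<1/2$, this bound is trivial. As $n_a\ge N_a/2$ and $n_a-k_a=m_a+m_a'$, the right side is at most a constant times
\[
\sum_a\left(\frac{1+|B_a|}{\sigma_a\sqrt{N_a}}+\frac{m_a+m_a'}{N_a}\right).
\]
Taking expectations and applying Lemma~\ref{lem:audit} gives $\dks(W+b)\lesssim\Gamma\Psi$.

\paragraph{The term $h$.}
The adversary may correlate $h$ with $W$, so we bound $h$ by a deterministic number. Since $\gamma_t$ is fixed before $A_t$ is drawn, the variables $\gamma_t(\one\{A_t=a\}-q_a)$, $t>2\tau$, are martingale differences. Given $\F_{2\tau}$, their sum has second moment at most $q_aC$, because $\gamma_t^2\le\gamma_t$. Therefore
\[
\Prob\big(U_a>q_aC+\Psi\sqrt{N_a}\mid\F_{2\tau}\big)\le\frac{q_aC}{\Psi^2N_a}\le\frac{2C}{\Psi^2T}\le\frac2{\Psi\sqrt T}\le2\Psi .
\]
Here we used $C/\sqrt T\le\Psi$ and $\Psi^2\ge\tau/T\ge T^{-1/2}$. Moreover $q_aC=C\sqrt{q_a/T'}\sqrt{N_a}\le\sqrt2\,\Psi\sqrt{N_a}$. So $|Z_u-W-b|\le4\Gamma\Psi$, except on an event of probability at most $\Prob(\mathcal E^c)+2|\mathcal S|\Psi$. Since $\Phi$ is $1$-Lipschitz, $\dks(Z_u)\lesssim\Gamma\Psi$.

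\paragraph{Sample variances.}
If $\Psi\to0$, the bounds above show that, in probability, $k_a\to\infty$, $(m_a+m_a')/n_a\to0$ and $U_a/n_a\to0$. The first two empirical moments of arm $a$ thus differ by $o_\Prob(1)$ from those of $k_a$ clean i.i.d.\ draws. Hence $\widehat\sigma_a^2\to\sigma_a^2$ in probability.

\subsection*{Part (ii): Proof of the regret bound}

The pilot and the audit each contribute $\sum_a\Delta_a\E m_a=\Reg_0$. Since $V\ge\tau$ and $v_a\ge m_a$, we have $q_a\le v_a/\tau$. By Lemma~\ref{lem:audit}, the dilution phase contributes at most
\[
\frac{T'}\tau\Big(\sum_a\Delta_a+\tfrac72\Reg_0+2C^2\max_a\Delta_a\Big).
\]
The claim follows from $T'/\tau=\eps^{-2}-2$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

For $\theta\in(0,\mu^\star)$, let $\mu^\theta$ be the instance obtained by replacing $\mu_a$ with $\theta$. Arm $a$ is its unique optimal arm. Planting a random string $x\sim\Ber(\theta)^m$ in this instance produces exactly the law of its clean data. Since $\eta(x)$ does not depend on the mean of arm $a$, Markov's inequality and consistency give, for $m\le C/2$,
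\begin{equation}\label{eq:eta}
\E_{x\sim\Ber(\theta)^m}\,\eta(x)=\Prob_{\mu^\theta}(n_{a,C}<m)\le\frac2C\sum_{b\ne a}\E_{\mu^\theta}n_b\le T^{-\beta+o(1)}.
\end{equation}

\subsection*{Part (i): Clean data}

Take $\theta:=\mu^\star-\Delta_a/4\in[1/4,2/3]$. Then
\[
\kl(\mu_a,\theta)\le\frac{(\mu_a-\theta)^2}{\theta(1-\theta)}\le\frac{25}3\Delta_a^2<9\Delta_a^2 .
\]
Let $m:=\lfloor\beta\log T/(18\Delta_a^2)\rfloor$ and draw $x\sim\Ber(\mu_a)^m$. By the law of large numbers, with probability tending to one the likelihood ratio of $\Ber(\mu_a)^m$ to $\Ber(\theta)^m$ at $x$ is at most $e^{9\Delta_a^2m}\le T^{\beta/2}$. By \eqref{eq:eta}, the expectation of $\eta(x)$ on this event is at most $T^{-\beta/2+o(1)}$. So $\eta(x)\le T^{-\beta/4}$ with probability tending to one.

For such $x$ and large $T$, we have $\eps'\le\eps_T+T^{-\kappa}\le1/50$ for some fixed $\kappa>0$. Planting this random $x$ in the instance $\mu$ produces the law of clean data. Averaging Lemma~\ref{lem:dilution} over $x$ therefore shows that on clean data
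\[
\E n_a\gtrsim\frac m{(\eps_T+T^{-\kappa})^2}.
\]
Consistency bounds the left side by $T^{o(1)}$, which forces
\begin{equation}\label{eq:eps}
\eps_T\ge T^{-o(1)}.
\end{equation}
Hence $T^{-\kappa}\le\eps_T$ for large $T$, and (i) follows.

\subsection*{Part (ii): Corrupted data}

Take $\theta:=1/8$ and $m:=\lfloor C/2\rfloor$. By \eqref{eq:eta} and the law of large numbers, for large $T$ some string $x$ has both $\eta(x)\le T^{-\beta/2}$ and $\sum_ix_i\le m/6$. For this string $|B|\ge m/6$, and $\eps'\le2\eps_T\le1/50$ by \eqref{eq:eps}. Lemma~\ref{lem:dilution} gives $\E n_a\gtrsim m^2/\eps_T^2$.\qed

\section{Proof of Theorem~\ref{thm:exact}}

\subsection*{Part (i): The lower bound}

We bound the pulls before and after round $C:=\lfloor T^\beta\rfloor$ separately. Let $P$ be the law of the learner's history on clean data from $\mu$.

\paragraph{Pulls needed for learning.}
We apply the Lai--Robbins argument to the first $C$ rounds. Fix $\theta\in(0,\mu^\star)$ and let $F:=\{n_{a,C}\le C/2\}$. Consistency gives $P(F)\to1$ and $\Prob_{\mu^\theta}(F)\le T^{-\beta+o(1)}$. By the chain rule and data processing, as in \citet{garivier},
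\[
\E_P[n_{a,C}]\,\kl(\mu_a,\theta)\ge P(F)\log\frac1{\Prob_{\mu^\theta}(F)}-\log2\ge(\beta-o(1))\log T .
\]
Letting $\theta\uparrow\mu^\star$ gives $\liminf\E_Pn_{a,C}/\log T\ge\beta/D_a$. The same argument with $C=T$ gives the bound $1/D_a$.

\paragraph{Pulls needed for inference.}
Let $Q$ be the law of the history when arm $a$ has mean $\mu_a':=\mu_a+\sigma_a/\sqrt{M\log T}$ and the adversary replaces its losses in the first $C$ rounds by independent $\Ber(\mu_a)$ draws. This attack has budget $C$. The laws $P$ and $Q$ agree on the first $C$ rounds, so
\[
\KL(P\|Q)=\E_P[n_a-n_{a,C}]\,\kl(\mu_a,\mu_a')=\frac{1+o(1)}{2M\log T}\,\E_P[n_a-n_{a,C}].
\]
The statistic $(\widetilde\mu_a-\mu_a')/\widehat s_a$ converges in law to $\Ncal(0,1)$ under $Q$ and to $\Ncal(-1,1)$ under $P$. Data processing and the lower semicontinuity of $\KL$ under weak convergence give $\liminf\KL(P\|Q)\ge1/2$. Hence
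\begin{equation}\label{eq:late}
\E_P[n_a-n_{a,C}]\ge(M-o(1))\log T .
\end{equation}
Adding the two bounds proves (i).

\subsection*{Part (ii): Analysis of Algorithm~\ref{alg:probe}}

\paragraph{Step 1: Typical blocks.}
Let $y_{j,a}$ be the mean of the \emph{clean} losses at the probes of $a$ in block $j$. Let $U_j$ be the sum of $\gamma_t$ over all probes in that block. Given the history before the block and its probe schedule, the clean loss vectors in the block are i.i.d. Each $\gamma_t$ is chosen before the probe is drawn, so Markov's inequality gives
\[
\Prob(U_j>\delta\mid\text{past})\le\pi_j:=\frac{2KL^2C}{\delta e^{j\lambda}} .
\]
Call block $j$ \emph{typical} if $U_j\le\delta$ and, for all $a$, $|\widehat k_{j,a}/k_{j,a}-1|\le\delta$ and $|y_{j,a}-\mu_a|\le\delta$. Every quota satisfies $k_{j,a}\delta^2\ge L^{1/4}$. The Chernoff and Hoeffding bounds therefore give
\begin{equation}\label{eq:typical}
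\Prob(\text{block $j$ is not typical}\mid\text{past})\le4Ke^{-L^{1/4}/3}+\pi_j .
\end{equation}
If block $j$ is typical, then $\|x_j-\mu\|_\infty\le2\delta$. For large $T$ it follows that $a^\star$ is the minimizer of $x_j$, that $k_{j+1,a^\star}=L^2$, and that for $a\ne a^\star$
\begin{equation}\label{eq:quota}
k_{j+1,a}=\frac\lambda{D_a}+L^{9/20}+O(\delta\lambda)+\one\{j+1=J\}\rho_a(x_j)L .
\end{equation}
Here $\delta\lambda\le L^{2/5}=o(L^{9/20})$ and $\rho_a(x_j)=\rho_a(\mu)+o(1)$. These estimates are uniform in $j$ and over instances near $\mu$. They hold whatever happened before block $j$.

\paragraph{Step 2: Inference.}
Let $\mu^{(T)}\to\mu$ and $C=T^\beta$. For $j\ge j_\beta-1$ we have $\pi_j\le2KL^2e^{-\lambda}/\delta$. By \eqref{eq:typical}, all these blocks are typical with probability tending to one. Summing \eqref{eq:quota} over the $(1-\beta)J+O(1)$ retained blocks gives $\nu_a/L\to M$ in probability.

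Given the past, the decision to probe in round $t$ is independent of $\ell_t$. The clean losses at the retained probes of $a$ are thus the first $\nu_a$ terms of an i.i.d.\ $\Ber(\mu_a^{(T)})$ sequence. By Kolmogorov's maximal inequality, their centered sum differs from that of the first $\lfloor ML\rfloor$ terms by $o_\Prob(\sqrt L)$. On the typical event, corruption changes the sum by at most $J\delta=o(\sqrt L)$. The central limit theorem and Slutsky's lemma now give $\beta$-robustness and $\widehat s_a^{\,2}ML\to\sigma_a^2$ in probability.

\paragraph{Step 3: A wrong leader is rejected.}
Suppose that $\widehat a\ne a^\star$ and that block $j\ge2$ passes its test. We claim that one of the following events occurs:
\begin{enumerate}[label=(\alph*)]
\item $U_j>\delta$;
\item $\widehat k_{j,\widehat a}\ge L$ and $y_{j,\widehat a}<\mu_{\widehat a}-\delta$;
\item $\widehat k_{j,a^\star}\,\kl_+(y_{j,a^\star},\mu^\star)\ge\lambda+2$.
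\end{enumerate}
Indeed, if (a) and (b) fail, then
\[
y_{j,a^\star}\ge x_{j,a^\star}-\delta>x_{j,\widehat a}+2\delta\ge\mu_{\widehat a}\ge\mu^\star,
\]
and (c) follows from the test by monotonicity of $\kl$. Given the past, the three events have probabilities at most $\pi_j$, $e^{-2L\delta^2}$ (Hoeffding) and $e^{-\lambda-2}$ (Chernoff). For large $T$ the second bound is at most $e^{-\lambda-2}$. So whenever $\pi_j\le e^{-\lambda-2}$, the test passes with conditional probability at most $3e^{-\lambda-2}\le e^{-\lambda}/2$.

Let $j_0$ be the least integer $j\ge2$ with $\pi_j\le e^{-\lambda-2}$. The leader is played in a block $j>j_0$ only if the tests $j_0,\dots,j-1$ have passed. The expected number of non-probe rounds given to a wrong leader is therefore at most
\begin{equation}\label{eq:wrong}
\Prob(\widehat a\ne a^\star)\Big(e^{j_0\lambda}+\sum_{j>j_0}e^{j\lambda}(e^{-\lambda}/2)^{j-j_0}\Big)=2e^{j_0\lambda}\,\Prob(\widehat a\ne a^\star).
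\end{equation}

\paragraph{Step 4: Regret under attack.}
By minimality of $j_0$, we have $e^{j_0\lambda}\le(1+C)e^{3\lambda}$ for large $T$. The expected number of probes is at most $KJL^2$. Each copy of Tsallis-INF faces i.i.d.\ clean losses and an attack of budget $C$. It runs for a random number of rounds, but extending it with fictitious clean rounds only increases its regret. By \eqref{eq:tsallis}, each copy costs $O(L+C)$. Together with \eqref{eq:wrong} and $\lambda\le\sqrt L$, this gives the stated bound.

\paragraph{Step 5: Pulls on clean data.}
Now $\pi_j=0$, and all blocks are typical except with probability $O(Je^{-L^{1/4}/3})$. Since every quota is at most $L^2$, \eqref{eq:quota} shows that the expected number of probes of $a$ is
\[
\sum_j\E k_{j,a}=\big(1/D_a+\rho_a(\mu)+o(1)\big)L .
\]
It remains to show that the other rounds contribute $o(L)$. The first copy of Tsallis-INF runs for at most $e^\lambda$ rounds and contributes $O(\lambda)$. In \eqref{eq:wrong} we have $j_0=2$. The Chernoff and Hoeffding bounds give $\Prob(\widehat a\ne a^\star)=O(e^{-\kappa L^{3/4}})$ for some $\kappa>0$, so a wrong leader contributes $o(1)$.

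If all blocks are typical, then $\widehat a=a^\star$ and every test passes. Indeed, for $j\ge2$ we have $\widehat k_{j,a^\star}\ge(1-\delta)L^2$, and the test statistic of each arm $b\ne a^\star$ is at least
\[
(1-\delta)\Big(\frac\lambda{D_b}+L^{9/20}-O(\delta\lambda)\Big)\big(D_b-O(\delta)\big)\ge\lambda+2
\]
for large $T$. The second copy of Tsallis-INF is therefore started with probability $o(1)$. Once started it has conditional regret $O(L)$, so it contributes $o(L)$.\qed

\section{Discussion}

Under corruption, stability and valid inference have very different prices. Against a budget $T^\beta$, Wald inference through stability costs polynomial regret on clean data. An algorithm that lets its sample sizes react to contamination needs only slightly more than $\log T$. Theorem~\ref{thm:exact} locates the remaining cost: the $\beta\log T/D_a$ pulls that learning requires in the first $T^\beta$ rounds cannot be reused for inference.

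Both algorithms use the horizon, and for the exact frontier this is necessary. Suppose that a single horizon-free policy satisfies the hypotheses of Theorem~\ref{thm:exact}(i), and let $N:=\liminf\E n_{a,T}/\log T$. Then \eqref{eq:late} gives $N\ge\beta N+M$, so $N\ge M/(1-\beta)$. This is strictly worse than the known-horizon frontier whenever $M>(1-\beta)/D_a$.

Several questions remain open. We have not determined the horizon-free frontier, or the worst-case frontier when $K$ grows with $T$. The exact constant is proved only for Bernoulli arms. Finally, our upper bounds rely on the adversary not seeing the current arm. In contextual problems the context can reveal the arm in advance, and the price of robust inference there may be larger.

\begin{thebibliography}{99}\small

\bibitem[Blackwell and Hodges(1957)]{blackwell}
D.~Blackwell and J.~L. Hodges. Design for the control of selection bias. \emph{Annals of Mathematical Statistics}, 28, 1957.

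\bibitem[Bubeck and Slivkins(2012)]{bubeck}
S.~Bubeck and A.~Slivkins. The best of both worlds: stochastic and adversarial bandits. In \emph{COLT}, 2012.

\bibitem[Chen and Lu(2026)]{chenlu}
Y.~Chen and J.~Lu. Bandit allocational instability. arXiv:2602.07472, 2026.

\bibitem[Coad and Woodroofe(1998)]{coad}
D.~S. Coad and M.~Woodroofe. Approximate bias calculations for sequentially designed experiments. \emph{Sequential Analysis}, 17, 1998.

\bibitem[Garivier et~al.(2019)]{garivier}
A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44, 2019.

\bibitem[Gupta et~al.(2019)]{gupta}
A.~Gupta, T.~Koren and K.~Talwar. Better algorithms for stochastic bandits with adversarial corruptions. In \emph{COLT}, 2019.

\bibitem[Hadad et~al.(2021)]{hadad}
V.~Hadad, D.~A. Hirshberg, R.~Zhan, S.~Wager and S.~Athey. Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS}, 118, 2021.

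\bibitem[Halder et~al.(2026)]{halder}
B.~Halder, I.~Sengupta, K.~Chowdhury, S.~Praharaj and K.~Khamaru. Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184, 2026.

\bibitem[Han et~al.(2024)]{han}
Q.~Han, K.~Khamaru and C.-H. Zhang. UCB algorithms for multi-armed bandits: precise regret and adaptive inference. arXiv:2412.06126, 2024.

\bibitem[Jin and Zhou(2026)]{jinzhou}
T.~Jin and H.~Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118, 2026.

\bibitem[Kalvit and Zeevi(2021)]{kalvit}
A.~Kalvit and A.~Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. In \emph{NeurIPS}, 2021.

\bibitem[Lai and Robbins(1985)]{lairobbins}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.

\bibitem[Lai and Wei(1982)]{laiwei}
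T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10, 1982.

\bibitem[Lykouris et~al.(2018)]{lykouris}
T.~Lykouris, V.~Mirrokni and R.~Paes Leme. Stochastic bandits robust to adversarial corruptions. In \emph{STOC}, 2018.

\bibitem[Praharaj and Khamaru(2025)]{praharaj}
S.~Praharaj and K.~Khamaru. On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750, 2025.

\bibitem[Simchi-Levi and Wang(2023)]{simchi}
D.~Simchi-Levi and C.~Wang. Multi-armed bandit experimental design: online decision-making and adaptive inference. In \emph{AISTATS}, 2023.

\bibitem[Stein(1945)]{stein}
C.~Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Annals of Mathematical Statistics}, 16, 1945.

\bibitem[Wang et~al.(2026)]{wangchenlu}
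L.~Wang, Y.~Chen and J.~Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.

\bibitem[Wang and Zhang(2026)]{wangzhang}
Z.~Wang and Z.~Zhang. Regret, regularization, and inference: a three-dimensional trade-off in online experimental design. arXiv:2612.14199, 2026.

\bibitem[Woodroofe(1989)]{woodroofe}
M.~Woodroofe. Very weak expansions for sequentially designed experiments: linear models. \emph{Annals of Statistics}, 17, 1989.

\bibitem[Zhang et~al.(2020)]{zhang}
K.~W. Zhang, L.~Janson and S.~A. Murphy. Inference for batched bandits. In \emph{NeurIPS}, 2020.

\bibitem[Zimmert and Seldin(2021)]{zimmert}
J.~Zimmert and Y.~Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22(28), 2021.

\end{thebibliography}

\appendix

\section{Proofs of Key Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:stable}}

Write $C=C_T$. Consider the attack that sets all losses to zero in the first $C$ rounds. The law of the learner's history in those rounds does not depend on the instance. By the pigeonhole principle, some arm $a$ satisfies $\Prob(n_{a,C}\ge C/K)\ge1/K$ for infinitely many $T$. We restrict to these $T$. Give arm $a$ mean $2/3$, one other arm mean $1/3$, and the remaining arms mean $1/2$.

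Let $\xi_k$ be the centered sum of the first $k$ losses of arm $a$ observed after round $C$, continued by independent draws. Put $\kappa:=1/(8K^3)$. Since $\sigma_a^2=2/9$, Kolmogorov's inequality gives
\[
\Prob\Big(\max_{k\le\kappa C^2}|\xi_k|\ge\frac C{3K}\Big)\le2K^2\kappa .
\]
Outside this event, $n_{a,C}\ge C/K$ and $n_a\le\kappa C^2$ together imply
\[
|Z_a|\ge\frac{2C/(3K)-C/(3K)}{\sigma_a\sqrt\kappa\,C}=\frac1{K\sqrt{2\kappa}} .
\]
By the assumed normal limit and Chebyshev's inequality, this has probability at most $2K^2\kappa+o(1)$. Under the attack, therefore,
\[
\Prob(n_a>\kappa C^2)\ge\frac1K-4K^2\kappa-o(1)=\frac1{2K}-o(1).
\]

Now let the adversary toss a fair coin, attack in this way on heads, and do nothing on tails. Stability against this adversary gives a single deterministic sequence with $n_a/n_{a,T}^\star\to1$ in probability under both outcomes. Heads forces $n^\star_{a,T}\ge\kappa C^2/2$ for large $T$. On tails the data are clean, and $n_a\ge\kappa C^2/4$ with probability tending to one. Since $\Delta_a=1/3$, the lemma follows.\qed

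\subsection{Proof of Lemma~\ref{lem:dilution}}

Keep the planted string and the other arms fixed, and let the mean of arm $a$ be a variable $\theta\in[1/4,3/4]$. Write $n=n_a$, let $s$ be the observed sum of arm $a$, and put
\[
s_0:=\sum_ix_i,\qquad\sigma:=\sqrt{\theta(1-\theta)},\qquad Z:=\frac{s-n\theta}{\sigma\sqrt n},\qquad B(\theta):=s_0-m\theta .
\]
Let $E:=\{n_{a,C}\ge m\}$ and $\eta:=\eta(x)=\Prob_\theta(E^c)$. Define
\[
g(z):=\frac1{1+z^2},\qquad G:=\frac\sigma{\sqrt n}\,g(Z),\qquad H(\theta):=\E_\theta[G\one_E]\in[0,\tfrac12].
\]
We show that $H(\mu_a)$ is small, which forces $n$ to be large.

\paragraph{Step 1: A differential equation for $H$.}
There are finitely many histories $(A_t,Y_t)_{t\le T}$, so we may differentiate term by term. A history in $E$ has probability $\theta^{s-s_0}(1-\theta)^{(n-m)-(s-s_0)}$ times a factor free of $\theta$. The logarithmic derivative of this probability is
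\[
\frac{(s-s_0)-(n-m)\theta}{\sigma^2}=\frac{\sqrt n\,Z}\sigma-\frac{B(\theta)}{\sigma^2}.
\]
For a fixed history, $\partial_\theta Z=-\sqrt n/\sigma-Z\sigma'/\sigma$, and so
\[
\partial_\theta G=-g'(Z)+\frac{\sigma'}\sigma\Big(1-\frac{Zg'(Z)}{g(Z)}\Big)G .
\]
The bracket lies in $[1,3]$, and $|\sigma'/\sigma|\le4/3$ on $[1/4,3/4]$. With $f(z):=zg(z)-g'(z)$ we obtain
\begin{equation}\label{eq:ode}
\Big|H'(\theta)+\frac{B(\theta)}{\sigma^2}H(\theta)-\E_\theta[f(Z)\one_E]\Big|\le4H(\theta).
\end{equation}
The function $f(z)=z/(1+z^2)+2z/(1+z^2)^2$ is odd, so its Gaussian mean is zero. It satisfies $|f|\le1.2$ and has total variation at most $5$. Accuracy at the instance with mean $\theta$ and integration by parts give $|\E_\theta f(Z)|\le5\eps$. Hence $|\E_\theta[f(Z)\one_E]|\le5(\eps+\eta)$.

\paragraph{Step 2: Integration.}
Move $\theta$ away from the planted mean. For $y\in[0,1/12]$, let $\theta(y):=\mu_a+y$ if $B\le0$, and $\theta(y):=\mu_a-y$ if $B>0$. Then $\theta(y)\in[1/4,3/4]$. Put $\bar H(y):=H(\theta(y))$. In both cases $-\theta'(y)B(\theta(y))=|B|+my$. Since $1/\sigma^2\ge4$, \eqref{eq:ode} gives
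\[
\bar H'(y)\ge(4|B|+4my-4)\bar H(y)-5(\eps+\eta).
\]
Multiply by $e^{-\Lambda(y)}$, where $\Lambda(y):=4|B|y+2my^2-4y$, and integrate over $[0,1/12]$. Using $e^{4y}\le1.4$ and $\bar H\le1/2$, we get
\[
H(\mu_a)\le0.7e^{-m/72}+7(\eps+\eta)\int_0^\infty e^{-4|B|y-2my^2}\,dy .
\]
The integral is at most $\min\{1/(4|B|),\sqrt{\pi/(8m)}\}\le0.9/\sqrt{m+B^2}$. Also $\sqrt{m+B^2}\le\sqrt2\,m$. Therefore
\begin{equation}\label{eq:H}
H(\mu_a)\le\frac{7\eps'}{\sqrt{m+B^2}} .
\end{equation}

\paragraph{Step 3: Conclusion.}
Take $\theta=\mu_a$, so that $\sigma\ge\sqrt2/3$. By accuracy,
\[
\Prob(E\cap\{|Z|\le1\})\ge0.68-2\eps-\eta\ge0.64 .
\]
Let $N:=10^{-5}(m+B^2)/(\eps')^2$, and suppose that $\Prob(n\ge N)<1/2$. Then $E\cap\{|Z|\le1\}\cap\{n<N\}$ has probability at least $0.14$. On this event $G\ge\sqrt2/(6\sqrt N)$. Hence
\[
H(\mu_a)\ge\frac{0.032}{\sqrt N}\ge\frac{10\eps'}{\sqrt{m+B^2}},
\]
which contradicts \eqref{eq:H}.\qed

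\subsection{Proof of Lemma~\ref{lem:audit}}

\paragraph{First bound.}
Define
\[
\xi_a:=\sum_{t\le\tau}\one\{A_t=a\}(\ell_{t,a}-\mu_a),\qquad
\xi_a':=\sum_{\tau<t\le2\tau}\one\{A_t=a\}\ell_{t,a}-m_a\mu_a .
\]
The first is a sum of martingale differences, so $\E\xi_a^2=\sigma_a^2\E m_a\le\E m_a/4$. Given $\F_\tau$, the second is centered with variance at most $m_a$. Thus $\E(\xi_a-\xi_a')^2\le\frac54\E m_a$. Since $|S_a-S_a'|\le|\xi_a-\xi_a'|+C_a$, the bound on $\E v_a$ follows.

\paragraph{Second bound.}
Summing the first bound and using $K\le\tau$ gives $\E V\le5(\tau+C^2)\le5T\Psi^2$. We have $1+|S_a-S_a'|\le\sqrt{2v_a}$, so \eqref{eq:N} and Jensen's inequality give
\begin{equation}\label{eq:seen}
\E\frac{1+|S_a-S_a'|}{\sqrt{N_a}}\le2\sqrt2\,\E\sqrt{V/T}\le2\sqrt{10}\,\Psi .
\end{equation}
The part of $B_a$ that the audit misses is
\begin{align*}
R_a&:=B_a-(S_a-S_a')=2S_a'-(m_a+m_a')\mu_a\\
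&=\sum_{\tau<t\le2\tau}\Big[\one\{A_t=a\}(2\ell_{t,a}-\mu_a)-\frac{m_a\mu_a}\tau\Big]
+2\sum_{\tau<t\le2\tau}\one\{A_t=a\}(\ell^{\rm c}_{t,a}-\ell_{t,a}).
\end{align*}
Condition on $\F_\tau$. The first sum is centered with variance at most $4m_a$. The second term has mean absolute value at most $2Cm_a/\tau$, because $\gamma_t$ is fixed before $A_t$ is drawn. As $m_a\le\tau$,
\[
\E[|R_a|\mid\F_\tau]\le2\sqrt{m_a}\,(1+C/\sqrt\tau).
\]
If $m_a=0$, then $R_a=0$. Otherwise \eqref{eq:N} gives $1/\sqrt{N_a}\le2\eps/\sqrt{m_a}$. Hence
\[
\E\frac{|R_a|}{\sqrt{N_a}}\le4\eps(1+C/\sqrt\tau)=4\Psi .
\]
Adding \eqref{eq:seen} proves the second bound, since $2\sqrt{10}+4<11$.

\paragraph{Third bound.}
If $m_a=0$, then $m_a'=0$. Otherwise $(m_a+m_a')/N_a\le4\eps^2(m_a+m_a')/m_a$ by \eqref{eq:N}. The bound follows from $\E[m_a'\mid\F_\tau]=m_a$.\qed

\end{document}
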